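# On the Possibility of Length-Invariant Autoregressive Learning under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

When an autoregressive model class does not contain the data distribution, maximum likelihood can multiply the best achievable squared Hellinger error by the sequence length $H$. Rohatgi et al. (2025) asked how small an efficient algorithm can make this factor. For autoregressive linear models, Jiang et al. (2026) recently obtained $O(\sqrt H)$ with a binary vocabulary. For general vocabularies, the best bound we know of is $\widetilde O(H)$.

We give a polynomial-time proper learner with factor $O(1+R\sqrt H)$ for every vocabulary, where $R$ is the range of the logits. The implied constant is absolute, and the bound is optimal among efficient proper learners unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Moreover, $H$ can be replaced by an *effective length*, to which predictable tokens contribute almost nothing. The factor and the sample size are then independent of the number of tokens. The learner faces a conflict like the one between unbiasedness and length invariance that Ding et al. (2026) found in policy optimization.

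## 1 Introduction

Language models are fitted token by token and then used to generate whole responses. If the model class contains the data distribution, the error of maximum likelihood need not grow with the response length (Foster, Block, and Misra 2024). Otherwise, the learned model can be much worse than the best model in the class. The ratio of their squared Hellinger errors is called the *amplification factor*.

Rohatgi et al. (2025) showed that a constant factor is possible with unlimited computation. They asked for the best factor attainable efficiently, and proposed autoregressive linear models as the test case. With bounded logits, they obtained $\widetilde O(H)$ for general vocabularies. For two tokens, they obtained $\lceil H/K\rceil$ for any constant $K$. Jiang et al. (2026) reduced the binary bound to $O(\min\{d,\sqrt H\})$, where $d$ is the dimension. Their learner is *proper*, meaning that it outputs a member of the class. They also proved that $o(\sqrt H)$ is hard for proper learners.

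A related conflict arises in reinforcement learning. Ding et al. (2026) study gradient estimators that multiply each trajectory's score sum by a function of its length $L$. By testing on fixed-length policies, they show that unbiasedness forces this weight to be constant. Controlling the size of each contribution calls instead for a decaying weight such as $1/L$.

Amplification comes from a similar conflict. Constant weights let a few badly fitted trajectories dominate the gradient, while reweighting disturbs the fit to the others. We show that the conflict can be managed by using both weights, provided that length is measured in information. The weight should be constant while a trajectory carries little evidence against the current model, and inversely proportional to that evidence afterwards. The evidence is not observable, but a convex program finds weights that do as well.

> **Main Result (Informal).** For every vocabulary, the optimal amplification factor of efficient proper learning is of order $1+R\sqrt H$. The length $H$ can be replaced by a bound on the number of tokens that the best model finds surprising.

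We make three contributions.

- We prove an oracle inequality whose factor and sample size do not depend on the token length, the vocabulary size or the dimension (Theorem 4).
- We deduce the factor $O(1+R\sqrt H)$ for every vocabulary and show that its joint dependence on $R$ and $H$ is optimal (Corollary 5 and Proposition 6).
- We show that length normalization and gradient clipping leave stationary points with factor $\Omega(H)$ (Proposition 7).

## 2 Preliminaries

**Token-level model.** A trajectory consists of a prompt $x$ and a response $o=(o_1,\dots,o_{|o|})$ over a finite vocabulary $\mathcal A$. The response ends at an end-of-sequence token, if there is one, or after $H$ tokens. At the state $s_t=(x,o_{<t})$, an autoregressive linear model draws the next token from
$$
\pi_\theta(a\mid s_t)\propto\pi_{\rm ref}(a\mid s_t)\exp\langle\theta,\phi(s_t,a)\rangle,\qquad\theta\in\Theta\subset\mathbb R^d .
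$$
The feature map $\phi$ and the positive reference policy $\pi_{\rm ref}$ are known. A uniform reference gives the class of Rohatgi et al.

**Amplification.** The learner receives independent trajectories from an arbitrary law $P$. Let $P_\theta$ be the law with the same prompt distribution and responses drawn from $\pi_\theta$. Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A proper learner has factor $C\ge1$ if, given $\varepsilon>0$, it returns $\hat\theta\in\Theta$ with
$$
\mathbb E\,h^2(P,P_{\hat\theta})\le C\min_{\theta\in\Theta}h^2(P,P_\theta)+\varepsilon .
$$

**Effective length.** The effective length of a trajectory under $\theta$ is
$$
L_\theta(x,o)=\sum_{t\le|o|}\bigl(1-\pi_\theta(o_t\mid s_t)\bigr).
$$
It is at most the token count $|o|$, and at most the surprisal $-\log\pi_\theta(o\mid x)$.

**Weighted estimators.** Fix the current parameter $\theta$ and put $q_t=\pi_\theta(\cdot\mid s_t)$. Define
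$$
\xi_t(a)=\nabla_\theta\log\pi_\theta(a\mid s_t)=\phi(s_t,a)-\mathbb E_{q_t}\phi(s_t,\cdot),
$$
$$
F_t=\xi_t(o_t)\xi_t(o_t)^\top+\mathbb E_{q_t}[\xi_t\xi_t^\top].
$$
Outside a token-level expectation, a function of a token is evaluated at $o_t$. Given weights $w_t$, a trajectory has
$$
g^w=\sum_t w_t\xi_t,\qquad F^w=\sum_t w_tF_t .
$$
We write $\widehat{\mathbb E}$ for the average over a batch, and use the estimator $\hat g=\widehat{\mathbb E}\,g^w$. The weights studied by Ding et al. have the form $w_t=f(|o|)$.

## 3 Main Result: A Length-Invariant Oracle Inequality

**Notation and setup.** Running time counts arithmetic operations, evaluations of $\phi$ and $\pi_{\rm ref}$, and Euclidean projections onto $\Theta$.

**Assumption 1 (Bounded model).** The set $\Theta$ is compact and convex with Euclidean diameter at most $D$, and $\|\phi\|_2\le B$, where $B,D\ge1$. For all $\theta,\theta'\in\Theta$, states $s$ and tokens $a,a'$,
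$$
\langle\theta-\theta',\phi(s,a)-\phi(s,a')\rangle\le R .
$$

The bounds $B$ and $D$ will affect only the cost of learning. They may grow polynomially with $d$ while $R$ stays constant.

The learner takes a length budget $N\ge1$ and an accuracy $\varepsilon\in(0,1)$. Set
$$
\eta=\frac{\varepsilon}{1152},\qquad G=2B(2N+5),\qquad\Lambda=4000,\qquad n=\Bigl\lceil\frac{4\Lambda^2(DG)^4(DG+5)}{\eta^5}\Bigr\rceil .
$$
At the parameter $\theta$, each trajectory is cut at the first time $T$ for which
$$
\sum_{t\le T}\bigl(1-q_t(o_t)\bigr)\ge2N+4 .
$$
If this threshold is never reached, we put $T=|o|$. Thus $T$ is a stopping time, and the sum up to $T$ is at most $2N+5$. Tokens after $T$ receive weight zero.

The next two definitions loosely parallel the two properties of Ding et al. We impose control of scale as a constraint, and stay as close to constant weights as that constraint permits.

**Definition 2 (Scale control).** Weights for a batch of $n$ trajectories are *admissible* if $1\ge w_1\ge\dots\ge w_T\ge0$ on every trajectory and
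$$
\widehat{\mathbb E}\bigl[g^w(g^w)^\top\bigr]\preceq\Lambda\,\widehat{\mathbb E}F^w+\frac{\eta^2}{D^2}\,\mathrm{Id}. \tag{1}
$$

**Definition 3 (Least distortion).** Admissible weights are *least distorting* if they maximize $\widehat{\mathbb E}\log w_T$ over all admissible weights, up to an additive error $(\eta/6n)^2$.

Testing (1) against a fixed vector gives a convex quadratic inequality in $w$. The admissible set is therefore convex, and an eigenvector computation gives a separation oracle. The set contains all monotone weights bounded by $\eta/(DG)$, by (2) below. Hence the ellipsoid method finds least distorting weights in polynomial time.

**The learner.** Start at any $\theta_1\in\Theta$ and run $K=\lceil(DG/\eta)^2\rceil$ rounds. In round $k$, draw a fresh batch of $n$ trajectories. Compute least distorting weights at $\theta_k$ and the resulting estimator $\hat g_k$. Then set
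$$
\theta_{k+1}=\operatorname{Proj}_\Theta\Bigl(\theta_k+\frac{D}{G\sqrt K}\,\hat g_k\Bigr).
$$
Return $\hat\theta$ chosen uniformly from $\theta_1,\dots,\theta_K$.

**Theorem 4 (Length-invariant amplification).** There is an absolute constant $c$ such that, under Assumption 1, for every data law $P$ and every $\theta^*\in\Theta$,
$$
\mathbb E\,h^2(P,P_{\hat\theta})\le c\,(1+R\sqrt N)\,h^2(P,P_{\theta^*})+16\,P(L_{\theta^*}>N)+\varepsilon .
$$
The learner uses $\mathrm{poly}(B,D,N,1/\varepsilon)$ trajectories. Its running time is polynomial in these parameters and in $d$, $H$ and $|\mathcal A|$.

**Proof.** Steps 1 to 6 analyze one round at a fixed parameter $\theta$. Write
$$
\Delta=\theta^*-\theta,\qquad p_t=\pi_{\theta^*}(\cdot\mid s_t),\qquad P_*=P_{\theta^*},\qquad\varepsilon_*=h^2(P,P_*).
$$
Expectation under $P_*$ is denoted by $\mathbb E_*$.

**Step 1: Estimates for a single token.**

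Let $f$ be a vector-valued function on $\mathcal A$ whose range has diameter at most $r$. Then
$$
\|f(o_t)-\mathbb E_{q_t}f\|\le r(1-q_t(o_t)),
$$
and the variance of $f$ is at most $\mathbb E_{q_t}\|f-f(o_t)\|^2\le r^2(1-q_t(o_t))$. Apply this to $\phi$ and to $\langle\Delta,\phi\rangle$, and sum up to $T$. For all weights in $[0,1]$,
$$
\|g^w\|\le G\max_tw_t,\qquad\operatorname{tr}F^w\le G^2,\qquad\Delta^\top F^w\Delta\le2R^2(2N+5). \tag{2}
$$

Put $\ell_t=\log(p_t/q_t)$, $\kappa_t=\mathrm{KL}(q_t\|p_t)$ and $m_t=(p_t+q_t)/2$. The function $\ell_t$ has oscillation at most $R$, and $\min\ell_t\le0\le\max\ell_t$. Hence $|\ell_t|\le R$ and $\kappa_t\le R$. Define
$$
j_t=\kappa_t+2\log\cosh(\ell_t/2)\ge0,\qquad y_t=2\log(p_t/m_t).
$$
Since $\cosh(\ell_t/2)=m_t/\sqrt{p_tq_t}$, we have
$$
\langle\Delta,\xi_t\rangle=\ell_t+\kappa_t=j_t+y_t. \tag{3}
$$

We use two elementary inequalities:
$$
2\log\cosh(u/2)\ge\frac{u^2}{4+|u|},\qquad e^u-1-u\ge\frac{u^2}{2+|u|}.
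$$
The first gives
$$
(\ell_t+\kappa_t)^2\le(8+2R)\cdot2\log\cosh(\ell_t/2)+2R\kappa_t .
$$
The second gives $\operatorname{Var}_{q_t}\ell_t\le\mathbb E_{q_t}\ell_t^2\le(2+R)\kappa_t$. Adding these,
$$
\Delta^\top F_t\Delta\le(8+3R)\,j_t. \tag{4}
$$
The triangle inequality for $\sqrt{p_t}$ and $\sqrt{q_t}$ on $\mathcal A\setminus\{o_t\}$, together with $h^2(p_t,q_t)\le\kappa_t$, gives
$$
1-q_t(o_t)\le2(1-p_t(o_t))+2j_t. \tag{5}
$$

Next, put
$$
r_t=\tanh(\ell_t/2)=\frac{p_t-q_t}{p_t+q_t},\qquad b_t=r_t^2+\mathbb E_{q_t}r_t^2 .
$$
We have
$$
r_t^2\le-\log(1-r_t^2)=2\log\cosh(\ell_t/2)=2\log(m_t/q_t)-\ell_t .
$$
By Jensen's inequality, the last expression has $q_t$-mean at most $\kappa_t$. Therefore
$$
b_t\le\min\{2,j_t\}. \tag{6}
$$

Fix $v\in\mathbb R^d$ and let $\zeta_t=\langle v,\xi_t\rangle$. Split $\zeta_t=\mu_t+e_t$, where
$$
\mu_t=\zeta_t(1-r_t)-\mathbb E_{q_t}[\zeta_tr_t],\qquad e_t=\zeta_tr_t+\mathbb E_{q_t}[\zeta_tr_t].
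$$
Then
$$
\mathbb E_{p_t}\mu_t=0,\qquad\mathbb E_{p_t}\mu_t^2\le\mathbb E_{q_t}\zeta_t^2,\qquad e_t^2\le b_t\,v^\top F_tv. \tag{7}
$$
The first two statements follow from $p_t(1-r_t)=q_t(1+r_t)$ and $\mathbb E_{q_t}\zeta_t=0$. The third is Cauchy–Schwarz for the measure $\delta_{o_t}+q_t$.

**Step 2: Most trajectories are regular.**

Let $\rho_t=P(o_{\le t}\mid x)/P_*(o_{\le t}\mid x)$. Let $\sigma$ be the first $t\le T$ with $\rho_t\notin[1/4,4]$, and put $\sigma=\infty$ if there is none. Call a trajectory *regular* if it lies in $\mathcal G=\{\sigma=\infty\}$.

Outside $[1/4,4]$ we have $\max\{1,\rho\}\le4(\sqrt\rho-1)^2$. Inside it we have $(\rho-1)^2\le9(\sqrt\rho-1)^2$. Passing to a stopped prefix cannot increase Hellinger distance. It follows that
$$
P(\mathcal G^c)\le4\varepsilon_*,\qquad P_*(\mathcal G^c)\le4\varepsilon_*,\qquad\mathbb E_*(\rho_T\mathbf 1_{\mathcal G}-1)^2\le13\varepsilon_*. \tag{8}
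$$

**Step 3: Normalizing by information length is admissible.**

Define the *information length* $I_t=\sum_{k\le t}b_k$. Put $u_t=\min\{1,1000/I_t\}$, with $u_t=1$ when $I_t=0$. For $t\le T$, let
$$
w_t^\circ=\tfrac12\bigl(u_{t-1}^2+u_T\bigr)\mathbf 1\{t\le\sigma\}.
$$
These weights lie in $[0,1]$ and are nonincreasing. They depend on $P$ and $\theta^*$, and are used only in the analysis. Write $g^\circ=g^{w^\circ}$ and $F^\circ=F^{w^\circ}$. We claim that
$$
\mathbb E_P\bigl[g^\circ(g^\circ)^\top\bigr]\preceq\Lambda\,\mathbb E_PF^\circ. \tag{9}
$$

Fix $v$ and put $\Phi=v^\top F^\circ v$. With all sums restricted to $t\le T$,
$$
\langle v,g^\circ\rangle=\sum_{t<\sigma}w_t^\circ\mu_t+\sum_{t<\sigma}w_t^\circ e_t+w_\sigma^\circ\zeta_\sigma\mathbf 1\{\sigma\le T\}. \tag{10}
$$
The square of the third term is at most $\Phi$.

For the second term, $b_t\le2$ implies
$$
\sum_tu_{t-1}^2b_t\le\int_0^\infty\min\Bigl\{1,\frac{1000}{(z-2)_+}\Bigr\}^2dz=2002 .
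$$
Also $u_TI_T\le1000$, so $\sum_tw_t^\circ b_t\le2000$. By (7) and Cauchy–Schwarz, the square of the second term is at most $2000\,\Phi$.

For the first term, consider the $P_*$-martingale
$$
X_t=\sum_{k\le\min\{t,\sigma,T\}}u_{k-1}\mu_k,
$$
and let $X^*=\max_{t<\sigma}|X_t|$. The first term of (10) equals
$$
\frac12\sum_{t<\sigma}\Bigl(u_{t-1}+\frac{u_T}{u_{t-1}}\Bigr)(X_t-X_{t-1}).
$$
The sequence $u_{t-1}$ is nonincreasing, the sequence $u_T/u_{t-1}$ is nondecreasing, and both lie in $[0,1]$. Summation by parts bounds the absolute value of this term by $\frac32X^*$.

The event $\{X^*>z\}$ is a disjoint union of first-passage prefixes, on each of which $\rho_t\le4$. Hence $\mathbb E_P(X^*)^2\le4\,\mathbb E_*(X^*)^2$. Doob's $L^2$ inequality and (7) now give
$$
\mathbb E_P(X^*)^2\le16\sum_t\mathbb E_*\Bigl[\mathbf 1\{t\le\min(\sigma,T)\}\,u_{t-1}^2\,\mathbb E_{q_t}\zeta_t^2\Bigr].
$$
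The $t$-th integrand is a function of $s_t$, and it vanishes unless $\rho_{t-1}\ge1/4$. Replacing $\mathbb E_*$ by $\mathbb E_P$ therefore costs a factor of at most $4$. Since $u_{t-1}^2\le2w_t^\circ$ on this range, $\mathbb E_P(X^*)^2\le128\,\mathbb E_P\Phi$.

Minkowski's inequality applied to (10) yields
$$
\mathbb E_P\langle v,g^\circ\rangle^2\le\bigl(\tfrac32\sqrt{128}+\sqrt{2000}+1\bigr)^2\,\mathbb E_P\Phi\le\Lambda\,\mathbb E_P\Phi .
$$
This proves (9).

Let $\mathcal E$ be the event that $w^\circ$ is admissible for the batch. By (2), the matrix $g^\circ(g^\circ)^\top-\Lambda F^\circ$ has Frobenius norm at most $2\Lambda G^2$. By (9), its mean is negative semidefinite. Chebyshev's inequality in the Frobenius norm gives
$$
\Pr(\mathcal E^c)\le\frac{4\Lambda^2G^4D^4}{n\eta^4}\le\frac{\eta}{DG+5}. \tag{11}
$$

From now on, $w$ denotes the learner's weights. On $\mathcal E$ they satisfy
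$$
\widehat{\mathbb E}\bigl[w_T^\circ/w_T\bigr]\le1+\eta. \tag{12}
$$
To see this, let $\lambda=\eta/(6n)$ and let $a_i$ be the ratio $w_T^\circ/w_T$ on trajectory $i$. The weights $(1-\lambda)w+\lambda w^\circ$ are admissible, so Definition 3 gives
$$
(1-\lambda)^n\Bigl(1+\lambda\sum_ia_i\Bigr)\le\prod_i(1-\lambda+\lambda a_i)\le e^{n\lambda^2}.
$$
Thus $1+\lambda\sum_ia_i\le e^{n\lambda+2n\lambda^2}\le1+n\lambda+6n^2\lambda^2$, which is (12).

**Step 4: A pathwise bound on the effect of reweighting.**

Put
$$
Z=\langle\Delta,g^w\rangle,\qquad J=\sum_{t\le T}j_t,\qquad J^w=\sum_{t\le T}w_tj_t,
$$
$$
Y_t=\sum_{k\le t}y_k,\qquad U_t=e^{-Y_t/4},\qquad M=-\min_{0\le t\le T}Y_t .
$$
Define a quantity that does not depend on the weights:
$$
\Gamma=\min\{1,J/2\}+4(1-U_T)-(M-64)_+ .
$$
Note that $\Gamma\le5$. We claim that every regular trajectory satisfies
$$
Z+69\Bigl(\frac{w_T^\circ}{w_T}-1\Bigr)\ge\frac12J^w+\Gamma. \tag{13}
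$$

Since the weights are monotone and $Y_T\ge4(1-U_T)$, summation by parts gives
$$
\sum_tw_ty_t\ge w_TY_T-(1-w_T)M\ge4(1-U_T)-68(1-w_T)-(M-64)_+ .
$$
By (3), $Z=J^w+\sum_tw_ty_t$. Also $J^w\ge w_TJ$. It therefore suffices to prove
$$
\frac{w_TJ}{2}+69\Bigl(\frac{w_T^\circ}{w_T}-1\Bigr)\ge\min\{1,J/2\}+68(1-w_T). \tag{14}
$$

If $I_T\le1000$, then $w_T^\circ=1$. In this case (14) follows from $1/w_T-1\ge1-w_T$ and $w_TJ/2\ge\min\{1,J/2\}-(1-w_T)$.

If $I_T>1000$, then $w_T^\circ\ge500/I_T\ge500/J$ by (6). By the arithmetic–geometric mean inequality, the left side of (14) is at least $2\sqrt{69\cdot250}-69>69$. The right side is at most $69$. This proves (13).

**Step 5: Irregular trajectories cost $O(1+R\sqrt N)$ per unit of mass.**

Let $\beta=\widehat{\mathbb E}\,\mathbf 1_{\mathcal G^c}$ and $A=\widehat{\mathbb E}[\mathbf 1_{\mathcal G}J^w]$. On $\mathcal E$, combine (12) with (13) on $\mathcal G$ and with Cauchy–Schwarz on $\mathcal G^c$. This gives
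$$
\langle\Delta,\hat g\rangle\ge\tfrac12A+\widehat{\mathbb E}[\mathbf 1_{\mathcal G}\Gamma]-\sqrt{\beta\,\widehat{\mathbb E}Z^2}-69\beta-69\eta .
$$
Now test (1) against $\Delta$, using (4) on $\mathcal G$ and (2) on $\mathcal G^c$:
$$
\widehat{\mathbb E}Z^2\le\Lambda(8+3R)A+2\Lambda R^2(2N+5)\beta+\eta^2 .
$$
Consequently
$$
\sqrt{\beta\,\widehat{\mathbb E}Z^2}\le\tfrac12A+\tfrac12\Lambda(8+3R)\beta+R\sqrt{2\Lambda(2N+5)}\,\beta+\eta .
$$
Set
$$
C_1=69+\tfrac12\Lambda(8+3R)+R\sqrt{2\Lambda(2N+5)}=O(1+R\sqrt N).
$$
On $\mathcal E$, we have shown that $\langle\Delta,\hat g\rangle\ge\widehat{\mathbb E}[\mathbf 1_{\mathcal G}\Gamma]-C_1\beta-70\eta$. Off $\mathcal E$, the left side is at least $-DG$ and the right side is at most $5$. Taking expectations and using (8) and (11),
$$
\mathbb E\langle\Delta,\hat g\rangle\ge\mathbb E_P[\mathbf 1_{\mathcal G}\Gamma]-4C_1\varepsilon_*-71\eta. \tag{15}
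$$

**Step 6: The mean of $\Gamma$ controls the Hellinger distance.**

Let $P_m$ be the trajectory law with token distributions $m_t$. Then $U_t^2$ is the likelihood ratio of $P_m$ to $P_*$ on prefixes, so it is a $P_*$-martingale with mean one. Put
$$
\alpha=\mathbb E_*\min\{1,J/2\},\qquad\chi=\mathbb E_*(1-U_T)^2=2\,\mathbb E_*(1-U_T).
$$

The process $(1-U_t)^2$ is a convex function of $U_t^2$, and hence a submartingale. If $M>z>0$, then $U_t>1+z/4$ for some $t\le T$. Doob's maximal inequality gives $P_*(M>z)\le16\chi/z^2$. Since $\rho_T\le4$ on $\mathcal G$,
$$
\mathbb E_P\bigl[\mathbf 1_{\mathcal G}(M-64)_+\bigr]\le4\int_{64}^\infty\frac{16\chi}{z^2}\,dz=\chi .
$$
Under $P_*$, the sum of the other two terms of $\Gamma$ has mean $\alpha+2\chi$ and second moment at most $32(\alpha+\chi)$. Cauchy–Schwarz and the last bound in (8) give
$$
\mathbb E_P[\mathbf 1_{\mathcal G}\Gamma]\ge\alpha+\chi-\sqrt{416\,\varepsilon_*(\alpha+\chi)}\ge\tfrac12(\alpha+\chi)-208\,\varepsilon_*. \tag{16}
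$$

It remains to account for the tokens after the cut. For complete trajectories,
$$
h^2(P_*,P_\theta)=2\,\mathbb E_{P_m}\Bigl[1-\prod_{t\le|o|}\frac1{\cosh(\ell_t/2)}\Bigr].
$$
Let $\Xi=1$ if the threshold $2N+4$ is reached, and $\Xi=\min\{1,J/2\}$ otherwise. This variable bounds the integrand above and is determined by the prefix up to $T$. Using $U_T^2\le2+2(1-U_T)^2$,
$$
h^2(P_*,P_\theta)\le2\,\mathbb E_*[U_T^2\,\Xi]\le4\,\mathbb E_*\Xi+4\chi .
$$
If the threshold is reached and $L_{\theta^*}\le N$, then summing (5) gives $J\ge2$. Therefore
$$
\mathbb E_*\Xi\le\alpha+P_*(L_{\theta^*}>N)\le\alpha+2P(L_{\theta^*}>N)+2\varepsilon_* .
$$
Combining these bounds with (15) and (16), we obtain
$$
\mathbb E\langle\theta^*-\theta,\hat g\rangle\ge\tfrac18h^2(P_*,P_\theta)-(209+4C_1)\varepsilon_*-P(L_{\theta^*}>N)-71\eta. \tag{17}
$$

**Step 7: Summing over rounds.**

Projection onto $\Theta$ does not increase the distance to $\theta^*$, and $\|\hat g_k\|\le G$. Telescoping $\|\theta_k-\theta^*\|^2$, as in Zinkevich (2003), gives
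$$
\frac1K\sum_{k=1}^K\langle\theta^*-\theta_k,\hat g_k\rangle\le\frac{DG}{\sqrt K}\le\eta .
$$
Each batch is fresh, so (17) applies conditionally on $\theta_k$. Hence
$$
\mathbb E\,h^2(P_*,P_{\hat\theta})\le8(209+4C_1)\varepsilon_*+8P(L_{\theta^*}>N)+576\eta .
$$
The theorem follows from $h^2(P,P_{\hat\theta})\le2\varepsilon_*+2h^2(P_*,P_{\hat\theta})$. The learner uses $nK$ trajectories and solves $K$ convex programs of polynomial size. ∎

**Illustrative example.** Suppose that, in each data response, $\pi_{\theta^*}$ assigns probability at least $1-1/H$ to all but $k$ of the tokens. Then $L_{\theta^*}\le k+1$. With $N=k+1$, the factor is $O(1+R\sqrt{k+1})$, however long the responses are. The learner need not know where those $k$ tokens occur, and other models in the class may be uncertain at every position.

**Scope of the theorem.** The learner never samples from its own model. The proof also applies to offline imitation learning with unknown stochastic dynamics. One includes the visited states in each prefix, and the transition probabilities cancel from every likelihood ratio.

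**Remark (Role of the two weights).** The two cases of (14) resemble the two ends of the tradeoff of Ding et al. For short information length the weight is constant, and (12) pays for any bias the learner introduces. For long information length the weight is at least of order $1/I_T$. This is small enough for scale control and large enough to retain a constant amount of signal.

## 4 Corollaries and Analysis

### 4.1 The Optimal Factor for Every Vocabulary

**Corollary 5.** Under Assumption 1, a polynomial-time proper learner achieves factor $O(1+R\sqrt H)$ for every vocabulary, with an absolute implied constant.

*Proof.* Take $N=H$ in Theorem 4. The event $L_{\theta^*}>H$ is empty. ∎

Table 1 compares this with earlier bounds.

| Result | Vocabulary | Factor |
|---|---|---|
| Rohatgi et al. (2025), bounded logits | any | $\widetilde O(H)$ |
| Rohatgi et al. (2025), improper | binary | $\lceil H/K\rceil$, constant $K$ |
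| Jiang et al. (2026), bounded parameters and features | binary | $O(\min\{d,\sqrt H\})$ |
| Corollary 5 | any | $O(1+R\sqrt H)$ |
| Theorem 4, effective length at most $N$ | any | $O(1+R\sqrt N)$ |

*Table 1: Amplification factors achieved in polynomial time.*

For fixed $R$, the matching square-root lower bound is due to Jiang et al. We give a short proof that also tracks $R$.

Consider a token $a\in\{\pm1\}$ with probabilities proportional to $e^{au}$. Its Hellinger affinity with a fair coin is $\sqrt{(1+\operatorname{sech}u)/2}$. This decreases in $|u|$ and is at most $e^{-u^2/12}$ for $|u|\le1$. Hence, if $|u|\ge k^{-1/2}$, the distance between $k$ independent such tokens and $k$ fair coins satisfies
$$
h^2\ge2(1-e^{-1/12})>1/7. \tag{18}
$$

**Proposition 6.** Fix $H$ and a rational $R$ with $R\sqrt H\ge200$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no proper learner running in time $\mathrm{poly}(d,B,D,1/\varepsilon)$ has factor $C\le R\sqrt H/200$.

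*Proof.* For every fixed $k\ge3$ and $\delta>0$, minimum vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-1-\delta$ (Dinur et al. 2005). Take $k=\lfloor R\sqrt H/8\rfloor$. Let $(V,E)$ be such a hypergraph, with minimum cover size $\nu\ge1$, and put $d=|V|+|E|$.

Let $\Theta=[0,1]^V\times[1/k,1]^E$. Prompts are uniform on $V\cup E$, and data responses are $H$ fair coins. On prompt $x$, the model draws $H$ independent tokens with probabilities proportional to $e^{au_x}$, where
$$
u_v=\frac R4\,\theta_v,\qquad u_e=\frac R4\Bigl(\frac1k\sum_{v\in e}\theta_v-\theta_e\Bigr).
$$
Assumption 1 holds with range $R$.

Given a minimum cover $S$, set $\theta_v=\mathbf 1\{v\in S\}$ and $\theta_e=|e\cap S|/k$. This model fits every prompt outside $S$ exactly. The best error is therefore at most $2\nu/d$.

Conversely, given any $\theta\in\Theta$, mark the prompts with $|u_x|\ge R/(8k)$. An unmarked edge contains a vertex with $\theta_v\ge1/(2k)$, and that vertex is marked. So the marked vertices, together with one vertex from each marked edge, form a cover. Since $R/(8k)\ge H^{-1/2}$, (18) bounds its size by $7d\,h^2(P,P_\theta)$.

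Run the learner with $\varepsilon=1/d$. The resulting cover has expected size at most
$$
14C\nu+7\le21C\nu\le(k-3)\nu .
$$
Markov's inequality and repetition give a randomized $(k-2)$-approximation in polynomial time. ∎

The construction extends to larger vocabularies by dividing the tokens into two groups of equal reference probability.

### 4.2 Why the Weights Use the Whole Batch

The fixed-length test of Ding et al. reduces every length weight to a constant. A similar test neutralizes a much larger family of weights.

**Proposition 7.** Suppose each $w_t$ depends only on $t$ and on the following features of its own trajectory: the length, the model's token probabilities, and the inner products between the scores. Then there is an instance with $R=4$ in which $\mathbb E\hat g=0$ at $\theta=0$, although
$$
h^2(P,P_0)\ge\frac{H+1}{14}\,\min_{\theta\in\Theta}h^2(P,P_\theta).
$$

*Proof.* Use tokens $\pm1$, a uniform reference, fixed length $H$ and $\Theta=[-1,1]^{2H}$. Let the prompt $x$ be uniform on $\{0,\dots,H\}$. At step $t$, token $a$ has feature $a\,\mathbf e_t$ if $x\in\{0,t\}$, and $a\,\mathbf e_{H+t}$ otherwise.

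Let $\theta^*$ have its first $H$ coordinates equal to one and the rest zero. The data follow $\pi_{\theta^*}$ when $x\ge1$, and $\pi_{-\theta^*}$ when $x=0$. Thus $h^2(P,P_{\theta^*})\le2/(H+1)$.

At $\theta=0$, all token probabilities equal $1/2$, and the scores of every trajectory are orthonormal. So $w_t$ depends only on $t$. In coordinate $t\le H$, the prompts $t$ and $0$ contribute opposite means $\pm w_t\tanh1$. The remaining coordinates have mean zero. Hence $\mathbb E\hat g=0$.

Every prompt has a data token with $|u|=1$, so $h^2(P,P_0)>1/7$ by (18). ∎

This family includes every weight $|o|^{\alpha-1}$, as well as Euclidean clipping of each trajectory's gradient. Constraint (1) has access to information that these weights lack. It sees that the scores from prompt $0$ align in a direction in which the batch has little Fisher information.

## 5 Discussion

**Where the square root comes from.** A fraction $\beta$ of irregular trajectories can add order $\beta R^2N$ to the right side of (1) in the direction $\Delta$. Their effect on the mean is then at most of order $\sqrt{\beta\cdot\beta R^2N}=\beta R\sqrt N$. Without (1), it could be of order $\beta RN$.

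**Relation to earlier techniques.** Several ingredients come from other work.

- Reweighting gradients to control their second moment is standard in robust optimization (Diakonikolas et al. 2019). Jain and Orlitsky (2020) compare observed and predicted variances when learning from corrupted batches.
- The logarithmic objective and inequality (12) are those of proportional fairness (Kelly 1997).
- The midpoint density is a classical device in likelihood theory (van de Geer 2000).
- The sum of observed and expected quadratic variations appears in Bercu and Touati (2008).
- Chen et al. (2025) use gradient normalization to remove length dependence from coverage bounds for well-specified models.

The new steps are the admissibility of information-length weights in Step 3 and the pathwise inequality in Step 4. Together they give progress even when the current model is far from the best one, so that well-fitted data also produce unusually large scores.

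**Limitations.** Optimality is proved only for proper learners. For improper learners, a gap remains between Corollary 5 and the cryptographic lower bound $\exp((\log H)^{1-\Omega(1)})$ of Rohatgi et al. We do not recover the $O(d)$ bound of Jiang et al., which is better for binary models of small dimension. We also make no comparison with their finer, instance-dependent inequality. Our constants and polynomial exponents are large, and the analysis requires logits that are linear in $\theta$.

## 6 Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best amplification factor for efficient proper learning of autoregressive linear models is of order $1+R\sqrt H$, whatever the vocabulary. The upper bound depends on length only through the tokens that the best model finds surprising. It is attained by weights that control the scale of the batch while staying as close to constant as possible.
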